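\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\OT}{\mathrm{OT}}
\newcommand{\NW}{\mathrm{NW}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pos}[1]{\left[#1\right]_+}

\title{From Cone Angles to Approximation Ratios: Sharp Dimension-Free Regret for Monotone Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo and Yang showed that the northwest-corner plan is optimal for squared Mahalanobis cost when both supports are chains of an acute cone. For wider angles their guarantees are additive, and they can exceed the optimal cost by an arbitrary factor. We prove a multiplicative theorem that contains the acute case as an endpoint. Suppose the cosine between any positive combination of source increments and any positive combination of target increments is at least $-\eps$. Over all dimensions, support sizes, and marginals, the worst ratio of the northwest-corner cost to the optimal cost is $1+(4/\pi+o(1))\,\eps\ln(1/\eps)$ as $\eps\to0$. Chains of a single polyhedral cone attain this rate, including the constant $4/\pi$. For every $\eps<1$ the ratio is at most $30/(1-\eps)$. Hence the largest angle of a cone determines its worst-case ratio up to a universal factor, and a closed cone has a finite ratio exactly when it is pointed. We also determine the joint dependence on angle, dimension, and support size up to absolute constants, and we give the exact angle at which the cost $\|x-y\|^p$ stops being Monge.
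\end{abstract}

\section{Introduction}
Optimal transport (OT) on the real line is solved by sorting. The same rule can be applied to any two ordered point sets in $\R^d$: mass is matched in the given order, which produces the northwest-corner plan. For supports of sizes $m$ and $n$, this plan needs at most $m+n-1$ cost evaluations. It is optimal whenever the cost matrix is Monge \cite{hoffman,burkard}.

Luo and Yang \cite{luoyang} identified the geometry behind this situation. For the cost $\|x-y\|_M^2=(x-y)^\top M(x-y)$, their cone--Monge equivalence states that all pairs of chains of a convex cone $K$ have Monge cost matrices if and only if $u^\top Mv\ge0$ on $K\times K$. When some Monge inequalities fail, they bound the regret of the northwest-corner plan by a weighted sum of the violations. That sum has $(m-1)(n-1)$ terms, and its size is unrelated to the optimal cost. It therefore leaves a basic question unanswered:
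\begin{quote}
\emph{If a cone is wider than a right angle, by what factor can monotone transport exceed optimal transport?}
\end{quote}

We measure the excess angle by a single number. Let $K_X$ and $K_Y$ be the convex cones generated by the source and target increments, and assume
\begin{equation}\label{eq:angle}
u^\top Mv\ge-\eps\,\|u\|_M\|v\|_M,\qquad \forall u\in K_X,\ v\in K_Y.
\end{equation}
The case $\eps=0$ is exactly the Monge case. Write $\NW$ and $\OT$ for the northwest-corner and optimal costs, and let $\rho(\eps)$ be the least constant for which \eqref{eq:angle} implies $\NW\le\rho(\eps)\,\OT$. No bound is placed on the dimension, the support sizes, or the marginals, so even finiteness requires proof. We show that
\begin{equation}\label{eq:introall}
\frac{1+\eps}{1-\eps}\le\rho(\eps)\le\frac{30}{1-\eps},\qquad 0\le\eps<1.
\end{equation}

The lower bound in \eqref{eq:introall} comes from two-point supports, and it is the exact ratio for circular cones. One might therefore expect the relative regret to be linear in $\eps$ near zero. Our main result is that it has an additional logarithm:
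\[
\boxed{\ \rho(\eps)=1+\Bigl(\frac4\pi+o(1)\Bigr)\,\eps\ln\frac1\eps\qquad(\eps\to0).\ }
\]
The logarithm arises because the regret along a cycle is a triangular sum of inner products between increments, while \eqref{eq:angle} directly controls only rectangular sums. The proof shows that this loss accumulates over at most about $\eps^{-2}$ consecutive steps, however long the cycle is.

\subsection{Contributions}
The results fall into three groups.
\begin{enumerate}[leftmargin=*]
\item \textbf{A sharp law near acuteness.} Theorem~\ref{thm:main} gives the relative regret to first order, with its exact constant. The upper bound needs only the cross condition \eqref{eq:angle}. The lower bound holds already for two chains of one cone, the setting of \cite{luoyang}.
\item \textbf{A bounded ratio for every pointed cone.} Theorem~\ref{thm:all} gives an explicit bound for all $\eps<1$ and all cost exponents $p\ge2$. Corollary~\ref{cor:cone} shows that for $p=2$ it is tight within a factor of $30$ for each individual cone.
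\item \textbf{The roles of dimension and cost.} Theorem~\ref{thm:rank} determines the worst relative regret for all support sizes, dimensions, and angles, up to absolute constants. Proposition~\ref{prop:power} extends the cone--Monge equivalence to $\|x-y\|_M^p$, for which \cite[Sec.~9.2]{luoyang} gives only a sufficient condition.
\end{enumerate}

\paragraph{Scope and boundaries.}
The orders of both supports are taken as given. All results are worst-case mathematical statements, and no experiments are reported. The main text explains the arguments, and the appendices contain the complete proofs.

\section{Related Work}
\subsection{Monge Structure and Ordered Inner Products}
Optimality of the northwest-corner rule for Monge matrices goes back to Hoffman \cite{hoffman}; see the survey \cite{burkard}. H\"utter et al.\ \cite{hutter} observed that acute increments produce Monge squared-distance matrices. Wu \cite{wu} recorded the rearrangement inequality for ordered inner product spaces with an acute positive cone, which is the equal-weight form of exact chain transport. Niculescu \cite{niculescu} extended majorization inequalities to ordered Banach spaces for convex functions with isotone differentials. These exact inequalities rest on sign conditions, which fail in our setting once $\eps>0$.

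The closest work is \cite{luoyang}. Besides the cone--Monge equivalence, it gives additive regret bounds in terms of the distance to the Monge matrices, the violated adjacent inequalities, and the distances of increments to an acute cone. We use its framework and its cross-difference identity. We know of no earlier bound on $\NW/\OT$ that depends only on the angle in \eqref{eq:angle}.

\subsection{Approximate Transport by Sorting}
Sorting along a direction gives a feasible plan and hence an upper bound on the Wasserstein distance \cite{mahey}. Comparison theorems between Wasserstein and sliced Wasserstein distances, such as the nearly sharp ones of Niles-Weed and Shkrob \cite{nilesweed}, concern projected costs and depend on the dimension or the complexity of the support. Comparing a cost with Monge costs is also an established tool in approximation algorithms \cite{kuroki}. A comparison of that kind settles circular cones (Proposition~\ref{prop:circular}). Our bounds for general cones instead work directly with a competing permutation.

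\subsection{Triangular Truncation and Its Factorizations}
Kwapie\'n and Pe\l czy\'nski \cite{kwapien} proved that triangular truncation of $k\times k$ matrices has norm of order $\ln k$, with the Hilbert matrix as the extremal example. The asymptotic value is $\pi^{-1}\ln k$ \cite{angelos,mathias}. It is matched by the Toeplitz square root of the triangular all-ones matrix \cite{bennett,fhu}. Damped versions of this factorization, and approximations by sums of exponentials, are used in private continual counting \cite{huu,dvijotham}.

We borrow both the Hilbert-matrix example and the square-root factorization. The factorization suits cones because its coefficients are nonnegative. The rank bound also uses the dyadic splitting familiar from the Rademacher--Menshov inequality, and a standard bound on total sensitivity by Auerbach bases (cf.\ \cite{langberg}). The new steps are the reduction of an arbitrary coupling to triangular sums, the control of those sums by the transport cost, and the removal of the dependence on their length.

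\section{Problem Setup and Angular Notions}
\subsection{Ordered Transport Instances}
An \emph{instance} consists of sequences $x_1,\ldots,x_m$ and $y_1,\ldots,y_n$ in $\R^d$, probability vectors $a\in\R^m$ and $b\in\R^n$, and a matrix $M\succeq0$. With partial sums $A_i=a_1+\cdots+a_i$ and $B_j=b_1+\cdots+b_j$, the northwest-corner plan is
\[
\omega_{ij}=\pos{\min(A_i,B_j)-\max(A_{i-1},B_{j-1})}.
\]
Let $\Pi(a,b)$ be the set of couplings of $a$ and $b$. For $p\ge1$ put
\[
\NW_p=\sum_{i,j}\omega_{ij}\|x_i-y_j\|_M^p,\qquad
\OT_p=\min_{P\in\Pi(a,b)}\sum_{i,j}P_{ij}\|x_i-y_j\|_M^p.
\]
We omit the subscript when $p=2$. For a convex cone $K$, a sequence is a \emph{$K$-chain} if its increments $\Delta x_i=x_{i+1}-x_i$ lie in $K$.

\subsection{Angular Defect}
\begin{definition}[Angular defect]
For convex cones $K,K'$, let $\eps(K,K')$ be the least $\eps\in[0,1]$ such that $u^\top Mv\ge-\eps\|u\|_M\|v\|_M$ for all $u\in K$ and $v\in K'$. Write $\eps(K)=\eps(K,K)$. An instance is \emph{$\eps$-acute} if $\eps(K_X,K_Y)\le\eps$, where $K_X$ is generated by the $\Delta x_i$ and $K_Y$ by the $\Delta y_j$.
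\end{definition}
Any two $K$-chains form an $\eps(K)$-acute instance. The instance-level condition is weaker, because it places no restriction on angles inside $K_X$ or inside $K_Y$.

The link to Monge matrices is the cross-difference identity
\begin{equation}\label{eq:cross}
\|x-y'\|_M^2+\|x'-y\|_M^2-\|x-y\|_M^2-\|x'-y'\|_M^2=2(x'-x)^\top M(y'-y).
\end{equation}
It shows that the adjacent Monge margins of the cost matrix are $\gamma_{ij}=2\Delta x_i^\top M\Delta y_j$. A matrix is Monge when all these margins are nonnegative. Thus the $0$-acute instances are precisely those with a Monge quadratic cost matrix.

\subsection{Three Approximation Ratios}
For a class of instances, consider the least $\rho\ge1$ such that $\NW\le\rho\,\OT$ throughout the class, with $\rho=\infty$ if there is none. We denote this number by
\begin{enumerate}[leftmargin=*]
\item $\rho(K)$ for all pairs of $K$-chains, with $M$ fixed;
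\item $\rho_{m,n,d}(\eps)$ for all $\eps$-acute instances in $\R^d$ with at most $m$ source and $n$ target points;
\item $\rho(\eps)$ for all $\eps$-acute instances.
\end{enumerate}
The marginals are arbitrary in each case. All constants implied by $O(\cdot)$ and $\asymp$ are absolute.

\section{Cone Angles and Relative Regret}
\subsection{The Sharp Law Near Acuteness}
\begin{theorem}[Angle--regret law]\label{thm:main}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item There is an absolute constant $C_0$ such that every $\eps$-acute instance with $0<\eps\le1/2$ satisfies
\begin{equation}\label{eq:main}
\NW\le\Bigl(1+\frac4\pi\,\eps\ln\frac1\eps+C_0\,\eps\Bigr)\OT.
\end{equation}
\item For all sufficiently small $\eps>0$ there are a polyhedral cone $K$ with $\eps(K)\le\eps$ and two uniformly weighted $K$-chains, with $M=I$, such that
\[
\frac{\NW}{\OT}\ge1+\frac4\pi\,\eps\ln\frac1\eps-\frac2\pi\,\eps\ln\ln\frac1\eps-O(\eps).
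\]
\end{enumerate}
Consequently $(\rho(\eps)-1)/(\eps\ln(1/\eps))\to4/\pi$ as $\eps\to0$.
\end{theorem}
\emph{Proof sketch.} It suffices to compare the identity matching with a permutation. We cut the upward and downward moves of the permutation into identical families of intervals, using each index at most twice. The regret then becomes a sum of triangular forms, one for each move (Appendix~\ref{app:ladder}). Pairs of increments separated by more than about $\eps^{-2}$ cuts contribute only $O(\eps)$ to the relative regret, because the source and target paths nearly agree at that scale. The remaining pairs are handled by a damped square-root factorization, whose factors stay inside the cones (Appendix~\ref{app:sharp}). Part (ii) follows from Proposition~\ref{prop:hilbert} below.

Letting $\eps\downarrow0$ in \eqref{eq:main} recovers exact transport on acute cone chains \cite[Thm.~1 and Cor.~1]{luoyang}.

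\subsection{Arbitrary Angles}
\begin{theorem}[Dimension-free ratio]\label{thm:all}
Let $0\le\eps<1$ and $2\le p<\infty$. Every $\eps$-acute instance satisfies
\begin{equation}\label{eq:all}
\NW_p\le\Bigl(\frac{30}{1-\eps}\Bigr)^{p/2}\OT_p.
\end{equation}
\end{theorem}
\emph{Proof sketch.} If two pairs of a matching cross, \eqref{eq:angle} bounds the distance between their sources, and between their targets, in terms of their displacements. The difficulty is that one long pair may cross many short ones. A list-coloring argument distributes the short pairs among the pairs that cross them. An average over random signs then charges each color class to only three displacements. Details are in Appendix~\ref{app:all}.

\begin{corollary}[Cone--approximation equivalence]\label{cor:cone}
For every convex cone $K$,
\begin{equation}\label{eq:cone}
\frac{1+\eps(K)}{1-\eps(K)}\le\rho(K)\le\frac{30}{1-\eps(K)},
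\end{equation}
where both bounds are infinite if $\eps(K)=1$. If $K$ is closed and $M\succ0$, then $\rho(K)<\infty$ if and only if $K$ is pointed.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:all}. The lower bound is trivial if $\eps(K)=0$. Otherwise take $M$-unit vectors $u,v\in K$ with $u^\top Mv=-t$, where $t$ is arbitrarily close to $\eps(K)$. The uniformly weighted chains $(-u,u)$ and $(-v,v)$ have $\NW=2(1+t)$ and $\OT\le2(1-t)$. For the last statement, compactness of the unit sphere shows that $\eps(K)=1$ exactly when $K$ contains a line.
\end{proof}

\subsection{Dimension and Support Size}
The \emph{increment rank} of an instance is $r=\min\{\dim K_X,\dim K_Y\}$. It satisfies $r\le\min\{m-1,n-1,d\}$.

\begin{theorem}[Joint dependence on angle and dimension]\label{thm:rank}
Every $\eps$-acute instance with $\eps\le1/2$ and increment rank $r$ satisfies
\begin{equation}\label{eq:rank}
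\NW\le\bigl(1+O(\eps\ln(1+r))\bigr)\OT.
\end{equation}
Moreover, for all $m,n,d\ge2$ and $0<\eps<1$,
\begin{equation}\label{eq:joint}
\rho_{m,n,d}(\eps)-1\asymp\frac{\eps}{1-\eps}\,\ln\bigl(1+\min\{m,n,d,1/\eps\}\bigr).
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app:rank}. In a fixed dimension the relative regret is therefore linear in $\eps$ near zero. The logarithm in Theorem~\ref{thm:main} requires both chains to move in many independent directions.

\section{Extremal Configurations}
\subsection{Circular Cones}
For circular cones, a change of metric reduces the problem to the acute case.
\begin{proposition}[Exact ratio of circular cones]\label{prop:circular}
Let $M=I$, $d\ge2$, $L\ge1$, and $K=\{(t,z)\in\R\times\R^{d-1}:\|z\|\le Lt\}$. Then
\[
\rho(K)=L^2=\frac{1+\eps(K)}{1-\eps(K)}.
\]
\end{proposition}
\begin{proof}
The half-angle of $K$ has tangent $L$, so $\eps(K)=(L^2-1)/(L^2+1)$, and \eqref{eq:cone} gives the lower bound. The cone is acute for $M'=\operatorname{diag}(L^2,1,\ldots,1)$, so $\omega$ is optimal for the $M'$-cost. Since $I\preceq M'\preceq L^2I$, we get $\NW\le L^2\OT$.
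\end{proof}
Enclosing a general cone in a circular one does not give a dimension-free result. For the orthant $\R_+^d$ it yields the bound $d-1$, although the true ratio is $1$.

\subsection{Hilbert-Matrix Cones}
The extremal cones for Theorem~\ref{thm:main} are generated by an orthant and a slightly twisted copy of it. Let $H_k=1+\frac12+\cdots+\frac1k$.
\begin{proposition}[Logarithmic accumulation]\label{prop:hilbert}
Let $k\ge2$, $0<\eps<1$, and $\delta=\eps/(1+3\eps)$. There are a polyhedral cone $K\subset\R^k$ with $\eps(K)\le\eps$ and two uniformly weighted $K$-chains of $k$ points, with $M=I$, such that
\begin{equation}\label{eq:hilbert}
\frac{\NW}{\OT}\ge1+\frac{2\delta\,(H_k-1)}{\pi\,(1+\delta^2k)}.
\end{equation}
\end{proposition}
\emph{Construction.} The source follows a monotone edge path of the unit cube. The target follows the same path one step ahead, after applying $I+G$, where $G_{ij}=\delta/(\pi(i-j))$ off the diagonal. A cyclic shift is then cheaper than the monotone matching. Appendix~\ref{app:hilbert} gives the computation.

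\subsection{Comparison With Additive Bounds}
The cumulative-defect bound \cite[Thm.~4]{luoyang} reads
\[
\NW-\OT\le\sum_{i<m,\,j<n}w_{ij}\pos{-\gamma_{ij}},\qquad w_{ij}=\min\{A_i,B_j,1-A_i,1-B_j\}.
\]
Take unit vectors $u,v\in\R^2$ with $u^\top v=-\eps<0$. Let the source increments alternate between $u$ and $v$, put $y_i=x_i+z$, and use $n$ equal weights. This instance is $\eps$-acute, and $\OT=\|z\|^2$. Since $\gamma_{ij}=-2\eps$ whenever $i+j$ is odd, the additive bound has order $\eps n^2$ for every $z$. The geometric bound \cite[Thm.~6]{luoyang} is at least as large, and the distance-to-Monge bound \cite[Thm.~2]{luoyang} is at least $\eps$. For $\eps\le1/2$, \eqref{eq:rank} bounds the regret by $O(\eps\|z\|^2)$, independently of $n$.

This does not conflict with the sharpness result \cite[Thm.~5]{luoyang}, which assumes only separate lower bounds on the margins. Condition \eqref{eq:angle} also constrains sums of increments. On a particular instance, either kind of bound may be the smaller one.

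\section{Boundary Regimes and Extensions}
\subsection{Perturbed and Continuous Chains}
Noise in individual increments can make the angular defect large. It is enough, however, for the points to be close to an $\eps$-acute instance in mean square.
\begin{corollary}[Perturbed chains]
Let $(x_i'),(y_j')$ form an $\eps$-acute instance with $\eps<1$. For arbitrary points $(x_i),(y_j)$ put
\[
\Delta=\Bigl(\sum_ia_i\|x_i-x_i'\|_M^2\Bigr)^{1/2}+\Bigl(\sum_jb_j\|y_j-y_j'\|_M^2\Bigr)^{1/2}.
\]
Then the instance $(x_i),(y_j)$ satisfies $\sqrt{\NW}\le\sqrt{\rho(\eps)\OT}+(1+\sqrt{\rho(\eps)})\Delta$.
\end{corollary}
\begin{proof}
By Minkowski's inequality, the square root of the cost of any coupling differs by at most $\Delta$ between the two instances. Apply this to $\omega$ and to an optimal coupling for $(x_i),(y_j)$.
\end{proof}

Since the bounds depend on neither size nor dimension, they also pass to limits.
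\begin{corollary}[Monotone curves in Hilbert space]
Let $K,K'$ be closed convex cones in a separable real Hilbert space $\mathcal H$ with $\eps(K,K')\le\eps<1$. Let $f,g\in L^2((0,1);\mathcal H)$ satisfy $f(t)-f(s)\in K$ and $g(t)-g(s)\in K'$ for $s<t$. If $\mu,\nu$ are the laws of $f,g$ under Lebesgue measure, then
\[
\int_0^1\|f(t)-g(t)\|^2\,dt\le\rho(\eps)\,W_2^2(\mu,\nu).
\]
\end{corollary}
\begin{proof}
The averages of $f$ and $g$ over $N$ equal intervals form a finite-dimensional $\eps$-acute instance. The corresponding step functions converge in $L^2$, so their laws converge in $W_2$.
\end{proof}

\subsection{Power Costs}
For $p\ne2$, exact Monge structure needs an angle strictly smaller than a right angle.
\begin{proposition}[Cone--Monge equivalence for power costs]\label{prop:power}
Let $1\le p<\infty$ and let $K$ be a convex cone. Every two $K$-chains have a Monge matrix for the cost $\|x-y\|_M^p$ if and only if
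\[
u^\top Mv\ge\frac{|p-2|}{p}\,\|u\|_M\|v\|_M,\qquad\forall u,v\in K.
\]
\end{proposition}
The proof in Appendix~\ref{app:power} evaluates the Hessian criterion of \cite[Prop.~4]{luoyang} and shows that it is necessary. The quantity $|p-2|/p$ is familiar from similar computations for semigroups on $L^p$ \cite{liskevich}.

The restriction $p\ge2$ in Theorem~\ref{thm:all} cannot be removed. Let $w_i\in\R^k$ be the sum of the first $i$ coordinate vectors, and take $x_i=w_{i-1}$ and $y_i=w_i$ for $1\le i\le k$, with equal weights. This instance is $0$-acute and has $\NW_p=1$. The cyclic shift gives $\OT_p\le k^{p/2-1}$, which tends to zero when $p<2$.

\section{Discussion and Limitations}
Theorem~\ref{thm:main} fixes the leading term of $\rho(\eps)-1$, but its two bounds differ by $O(\eps\ln\ln(1/\eps))$. We have not optimized $C_0$, and the value produced by the proof is large. The theorem therefore describes an asymptotic rate and is not meant as a numerical certificate for moderate $\eps$. The constant $30$ in Theorem~\ref{thm:all} is explicit, but we do not claim that it is optimal.

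Testing $\eps=0$ only requires the signs of the margins. In contrast, computing the maximal angle between two polyhedral cones is NP-hard in general \cite{barbarino}. The results apply most directly when an upper bound on the angle is known from the model. The northwest-corner plan itself does not depend on $\eps$.

\section{Conclusion}
Acuteness makes monotone transport exact, and pointedness already makes it a constant-factor approximation. The factor is governed by the largest angle between source and target directions, uniformly in the dimension, the support sizes, and the marginals. Just beyond a right angle, the worst relative regret is asymptotic to $(4/\pi)\,\eps\ln(1/\eps)$.

\appendices
\numberwithin{equation}{section}

\section{Reductions and a Sign Inequality}\label{app:reduction}
Applying $M^{1/2}$ to all points preserves costs and angular defects and does not increase the increment rank. We therefore take $M=I$ and write $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the Euclidean norm and inner product.

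For the upper bounds we may also assume equal weights and $m=n=N$. Indeed, $\NW_p$ and $\OT_p$ are continuous in the marginals, so it suffices to treat positive rational marginals with a common denominator $N$. Repeat $x_i$ consecutively $Na_i$ times, and $y_j$ consecutively $Nb_j$ times. This leaves $K_X$, $K_Y$, and both costs unchanged. The northwest-corner plan becomes the identity matching, and by Birkhoff's theorem some permutation $\sigma$ is optimal.

Fix any permutation $\sigma$ of $\{1,\ldots,N\}$ and write
\[
i^+=\sigma(i),\qquad i^-=\sigma^{-1}(i),\qquad e_i=x_i-y_i,\qquad z_i=x_i-y_{i^+}.
\]
We must bound $\sum_i|e_i|^p$ in terms of $\sum_i|z_i|^p$.

If $i^+\ne i$, the \emph{arc of $i$} is the real interval with endpoints $i$ and $i^+$. It is \emph{upward} if $i^+>i$ and \emph{downward} otherwise. Arcs of different indices count as different arcs. Every non-fixed index is an endpoint of exactly two arcs. Every gap $(t,t+1)$ is covered by equally many upward and downward arcs, because as many indices leave $\{1,\ldots,t\}$ under $\sigma$ as enter it.

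For $u\in K_X$ and $v\in K_Y$, condition \eqref{eq:angle} gives
\begin{equation}\label{eq:basic}
-2\ip uv\le\eps(|u|^2+|v|^2),\qquad\text{equivalently}\qquad(1-\eps)(|u|^2+|v|^2)\le|u+v|^2.
\end{equation}

\begin{lemma}[Sign inequality]\label{lem:sign}
Suppose that $u_1,\ldots,u_k$ and $u-\sum_ju_j$ lie in $K_X$, and that $v_1,\ldots,v_k$ and $v-\sum_jv_j$ lie in $K_Y$. Then
\[
(1-\eps)\Bigl(|u|^2+|v|^2+\sum_j(|u_j|^2+|v_j|^2)\Bigr)\le|u+v|^2+\sum_j|u_j-v_j|^2.
\]
\end{lemma}
\begin{proof}
For all signs $\xi_j=\pm1$ we have $u+\sum_j\xi_ju_j\in K_X$ and $v-\sum_j\xi_jv_j\in K_Y$. Apply the second form of \eqref{eq:basic} to this pair and average over independent uniform signs.
\end{proof}

\section{The Dimension-Free Ratio}\label{app:all}
Call $i$ \emph{rising} if $i^-<i<i^+$ and \emph{falling} if $i^->i>i^+$.

\begin{lemma}[Assignment to crossing arcs]\label{lem:color}
Any set $J$ of rising indices can be partitioned into classes, each assigned to a downward arc, so that:
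\begin{enumerate}[label=(\alph*),leftmargin=*]
\item each class lies in the interior of its arc;
\item each downward arc receives at most four classes;
\item if $i<j$ are in the same class, then $i\le j^-$ and $i^+\le j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $i\in J$, let $n_i\ge1$ be the number of upward arcs covering $(i,i+1)$. Exactly $n_i-1$ upward arcs contain $i$ in their interior. No downward arc has $i$ as an endpoint, so exactly $n_i$ downward arcs contain $i$ in their interior. Give $i$ the list of $4n_i$ colors consisting of one of these downward arcs and a label in $\{1,2,3,4\}$.

Draw an arrow $i\to j$ between elements of $J$ if $i$ is interior to $[j^-,j]$ or to $[j,j^+]$. Each upward arc has two endpoints, so $i$ has outdegree at most $2(n_i-1)$. Every nonempty induced subgraph has a vertex $i$ whose indegree is at most its outdegree. That vertex has at most $4(n_i-1)$ neighbors in the subgraph. Remove it, color the rest by induction, and give it a color from its list that no neighbor uses.

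The color classes satisfy (a) and (b). If $i<j$ have the same color, there is no arrow between them in either direction, which is (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Put $u_i=x_i-x_{i^-}$ and $v_i=y_{i^+}-y_i$. Then
\begin{equation}\label{eq:euv}
e_i=z_{i^-}+u_i=z_i+v_i,\qquad u_i-v_i=z_i-z_{i^-}.
\end{equation}
Define nonnegative numbers $q_i,s_i$ by
\[
q_i^2=|u_i|^2+|v_i|^2,\qquad s_i^2=\pos{(1-\eps)q_i^2-|u_i-v_i|^2}.
\]
If $i$ is neither rising nor falling, then $(u_i,-v_i)$ or $(-u_i,v_i)$ lies in $K_X\times K_Y$. In that case $s_i=0$ by \eqref{eq:basic}.

Apply Lemma~\ref{lem:color} to the rising indices with $s_i>0$. Let $F$ be a class with least element $i$ and greatest element $j$, assigned to the arc of $\ell$. Thus $\ell^+<i\le j<\ell$. Set
\[
u=(x_\ell-x_{i^-})+(x_\ell-x_j),\qquad v=(y_i-y_{\ell^+})+(y_{j^+}-y_{\ell^+}).
\]
By (c), the intervals $[t^-,t]$ for $t\in F$ have disjoint interiors and lie in $[i^-,\ell]$. Likewise the intervals $[t,t^+]$ have disjoint interiors and lie in $[\ell^+,j^+]$. Hence $u-\sum_{t\in F}u_t\in K_X$ and $v-\sum_{t\in F}v_t\in K_Y$. Since $u+v=2z_\ell-z_{i^-}-z_j$, Lemma~\ref{lem:sign} and $p\ge2$ give
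\begin{equation}\label{eq:class}
\Bigl(\sum_{t\in F}s_t^p\Bigr)^{1/p}\le\Bigl(\sum_{t\in F}s_t^2\Bigr)^{1/2}\le2|z_\ell|+|z_{i^-}|+|z_j|.
\end{equation}

Reversing both sequences replaces the cones by their negatives and exchanges rising with falling indices. So the falling indices with $s_t>0$ also split into classes satisfying \eqref{eq:class}, now with $i,j\in F$ and with the arc of $\ell$ upward.

Over all classes, each index occurs at most four times as $\ell$, at most once as $i$, and at most once as $j$. Write $\|\cdot\|_p$ for the $\ell_p$ norm over indices. Minkowski's inequality gives
\[
\|s\|_p\le(2\cdot4^{1/p}+2)\|z\|_p\le6\|z\|_p.
\]
By \eqref{eq:euv}, $(1-\eps)q_i^2\le s_i^2+|z_i-z_{i^-}|^2$. The triangle inequality in $\ell_{p/2}$ therefore yields $(1-\eps)\|q\|_p^2\le(36+4)\|z\|_p^2$. Averaging the two expressions for $e_i$ in \eqref{eq:euv} gives $|e_i|\le\frac12(|z_i|+|z_{i^-}|)+q_i/\sqrt2$. Thus
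\[
\|e\|_p\le\Bigl(1+\sqrt{\frac{20}{1-\eps}}\Bigr)\|z\|_p,
\]
and $(1+\sqrt{20})^2<30$ completes the proof.
\end{proof}

\section{Ladder Decomposition of the Regret}\label{app:ladder}
A \emph{ladder} is an $\eps$-acute pair of sequences $f_0,\ldots,f_k$ and $g_0,\ldots,g_k$ with $k\ge1$. Its increments, rungs, and chord are
\[
u_j=f_j-f_{j-1},\qquad v_j=g_j-g_{j-1},\qquad r_j=f_j-g_j,\qquad h=g_k-f_0.
\]
Its \emph{triangular form} and its \emph{size} are
\[
T=\sum_{j<l}\ip{u_j}{v_l}+\frac12\sum_j\ip{u_j}{v_j},\qquad S=|h|^2+\sum_{j=0}^k|r_j|^2.
\]
By \eqref{eq:cross}, $|h|^2+|r_1|^2=|g_1-f_0|^2+|g_k-f_1|^2+2\ip{u_1}{g_k-g_1}$. Induction on $k$ gives
\begin{equation}\label{eq:telescope}
|h|^2+\sum_{j=1}^{k-1}|r_j|^2=\sum_{j=1}^k|g_j-f_{j-1}|^2+2\sum_{j<l}\ip{u_j}{v_l}.
\end{equation}

\begin{lemma}[Common subdivision]\label{lem:sweep}
The arcs of $\sigma$ can be cut at interior integer points so that the pieces of the upward arcs and the pieces of the downward arcs form the same multiset of intervals, and each index is a cut point of at most two arcs.
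\end{lemma}
\begin{proof}
Sweep from left to right, maintaining a pairing between the upward and downward arcs that cover the current gap. Nothing changes at a fixed index. At any other index $t$ there are three cases.
\begin{itemize}[leftmargin=*]
\item Two arcs have left endpoint $t$. They have opposite directions, and we pair them.
\item One arc has right endpoint $t$ and one has left endpoint $t$. They have the same direction. The new arc inherits the partner of the old one, and this partner is cut at $t$.
\item Two arcs have right endpoint $t$. They have opposite directions. If they are partners, remove them. Otherwise remove them, cut their two partners at $t$, and pair those partners with each other.
\end{itemize}
An arc is cut exactly when it changes partner. Each partnership therefore occupies one piece of an upward arc and an identical piece of a downward arc, and every piece arises once in this way.
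\end{proof}

Let $t_0<\cdots<t_k$ be the endpoints and cut points of the arc of $i$. If the arc is upward, put $f_j=x_{t_j}$ and $g_j=y_{t_j}$. If it is downward, put $f_j=y_{t_j}$ and $g_j=x_{t_j}$. In both cases we obtain a ladder with $|h|=|z_i|$ and $|r_j|=|e_{t_j}|$. Denote its triangular form and size by $T_i$ and $S_i$. For fixed indices put $T_i=S_i=0$.

\begin{lemma}[Regret decomposition]\label{lem:decomp}
We have
\[
\sum_i|e_i|^2-\sum_i|z_i|^2=-2\sum_iT_i.
\]
If $\eps\le1/2$, then also $\sum_iS_i\le241\sum_i|z_i|^2$.
\end{lemma}
\begin{proof}
For $s<t$ let $\phi(s,t)=\frac12(|x_s-y_t|^2-|x_t-y_s|^2)$. By \eqref{eq:cross}, each piece of an arc satisfies
\[
|g_j-f_{j-1}|^2=\tfrac12(|r_{j-1}|^2+|r_j|^2)+\ip{u_j}{v_j}\pm\phi(t_{j-1},t_j),
\]
with the plus sign for upward arcs and the minus sign for downward arcs. Substituting in \eqref{eq:telescope} gives
\[
|z_i|^2=\tfrac12(|e_i|^2+|e_{i^+}|^2)+2T_i\pm\sum_j\phi(t_{j-1},t_j).
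\]
Sum over $i$, using $z_i=e_i$ at fixed indices. The $\phi$ terms cancel by Lemma~\ref{lem:sweep}, which proves the identity.

Each index is an endpoint of at most two arcs and a cut point of at most two. Hence $\sum_iS_i\le\sum_i|z_i|^2+4\sum_i|e_i|^2$. Appendix~\ref{app:all} gives $\sum_i|e_i|^2\le60\sum_i|z_i|^2$.
\end{proof}

\section{The Sharp Ladder Estimate}\label{app:sharp}
Fix a ladder and let $0<\eps\le1/2$. For an interval $B\subset I=\{1,\ldots,k\}$ write
\[
u(B)=\sum_{j\in B}u_j,\qquad v(B)=\sum_{j\in B}v_j,\qquad E(B)=|u(B)|^2+|v(B)|^2.
\]
Then
\begin{equation}\label{eq:rungs}
u(B)-v(B)=r_{\max B}-r_{\min B-1},\qquad u(I)=h+r_k,\qquad v(I)=h+r_0.
\end{equation}
For any family $\mathcal B$ of disjoint intervals, Lemma~\ref{lem:sign} with $u=u(I)$ and $v=v(I)$ gives
\begin{equation}\label{eq:energy}
\sum_{B\in\mathcal B}E(B)\le2\Bigl(|2h+r_0+r_k|^2+4\sum_j|r_j|^2\Bigr)\le20S.
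\end{equation}
Taking singletons and using \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:diag}
\frac12\sum_j\ip{u_j}{v_j}\ge-5\eps S.
\end{equation}

The exact constant requires a more precise version of \eqref{eq:energy}. The increments $u_k$ and $v_1$ do not occur in $\sum_{j<l}\ip{u_j}{v_l}$, so we are free to modify them. Put
\[
\tilde u_k=u_k-r_k,\qquad\tilde v_1=v_1-r_0,
\]
and let $\tilde u_j=u_j$ for $j<k$ and $\tilde v_j=v_j$ for $j>1$. Both modified sequences sum to $h$.

\begin{lemma}[Coarsening]\label{lem:coarse}
Let $A=\{t_1<\cdots<t_s\}\subset\{1,\ldots,k-1\}$, possibly empty, and put $t_0=0$, $t_{s+1}=k$. Let $B_i=\{t_i+1,\ldots,t_{i+1}\}$ for $0\le i\le s$, and let $\eta^2=\sum_{t\in A}|r_t|^2$. Then
\begin{align}
X_A&:=\sum_{i<i'}\ip{u(B_i)}{v(B_{i'})}\ge-O(\eps S+\eta\sqrt S),\label{eq:XA}\\
Q_A&:=\sum_i\bigl(|\tilde u(B_i)|^2+|\tilde v(B_i)|^2\bigr)\le2|h|^2+O(\eps S+\eta\sqrt S).\label{eq:QA}
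\end{align}
\end{lemma}
\begin{proof}
If $s=0$, then $X_A=0$ and $Q_A=2|h|^2$. Assume $s\ge1$. Put $U_i=u(B_i)$, $V_i=v(B_i)$, and $h_i=g_{t_{i+1}}-f_{t_i}$, so that
\[
U_i=h_i+r_{t_{i+1}},\qquad V_i=h_i+r_{t_i}.
\]
We have $\eta^2\le S$, and $\sum_i|h_i|^2=O(S)$ by \eqref{eq:energy}. Cauchy--Schwarz therefore gives the following replacement rule. If rungs $r_t$ with distinct $t\in A$ are added to some of the $h_i$, one to each, then any subsum of $\sum_i|h_i|^2$ changes by $O(\eta\sqrt S)$.

Split off the two end blocks:
\[
X_A=\ip{U_0}{V_1+\cdots+V_s}+\ip{U_1+\cdots+U_{s-1}}{V_s}+X^\circ,\qquad
X^\circ=\sum_{1\le i<i'\le s-1}\ip{U_i}{V_{i'}}.
\]
The first two terms are at least $-O(\eps S)$ by \eqref{eq:basic} and \eqref{eq:energy}. If $s=1$, then $X^\circ=0$. If $s\ge2$, put $h^\circ=g_{t_s}-f_{t_1}$ and
\[
U=\sum_{i=1}^{s-1}U_i=h^\circ+r_{t_s},\qquad V=\sum_{i=1}^{s-1}V_i=h^\circ+r_{t_1}.
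\]
Apply Lemma~\ref{lem:sign} to $U,V$ and the middle blocks, and bound the terms multiplied by $\eps$ using \eqref{eq:energy}. This gives
\[
\sum_{i=1}^{s-1}(|U_i|^2+|V_i|^2)\le2\ip UV+4\eta^2+40\eps S.
\]
Since $|h^\circ|^2=O(S)$, we have $\ip UV=|h^\circ|^2+O(\eta\sqrt S)$. The replacement rule then yields
\[
\sum_{i=1}^{s-1}|h_i|^2\le|h^\circ|^2+O(\eps S+\eta\sqrt S).
\]
Identity \eqref{eq:telescope} for the subladder with indices $t_1,\ldots,t_s$ gives $2X^\circ\ge|h^\circ|^2-\sum_{i=1}^{s-1}|h_i|^2$. This proves \eqref{eq:XA}.

For \eqref{eq:QA}, note that $\tilde u(B_s)=h_s$ and $\tilde v(B_0)=h_0$. Every other modified block sum differs from the corresponding $h_i$ by a rung indexed by $A$. Hence $Q_A=2\sum_{i=0}^s|h_i|^2+O(\eta\sqrt S)$. Identity \eqref{eq:telescope} for the indices $t_0,\ldots,t_{s+1}$ gives $\sum_{i=0}^s|h_i|^2=|h|^2+\eta^2-2X_A$. Now apply \eqref{eq:XA}.
\end{proof}

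\begin{lemma}[Sharp ladder estimate]\label{lem:sharp}
Every ladder with $0<\eps\le1/2$ satisfies
\[
-T\le\frac2\pi\,\eps\ln\frac1\eps\;|h|^2+O(\eps S).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: random coarsening.} Let $0<q<1$, and put each $t\in\{1,\ldots,k-1\}$ in $A$ independently with probability $1-q$. Indices $j,l$ lie in the same block with probability $q^{|j-l|}$. Also $\mathbb E\eta\le\sqrt{(1-q)S}$. Taking expectations in Lemma~\ref{lem:coarse} gives
\begin{align}
\sum_{j<l}(1-q^{l-j})\ip{u_j}{v_l}&\ge-O(\eps+\sqrt{1-q})\,S,\label{eq:far}\\
Q(q):=\sum_{j,l}q^{|j-l|}\bigl(\ip{\tilde u_j}{\tilde u_l}+\ip{\tilde v_j}{\tilde v_l}\bigr)&\le2|h|^2+O(\eps+\sqrt{1-q})\,S.\label{eq:Qq}
\end{align}
Set $\theta=1-\eps^2$. By \eqref{eq:diag} and \eqref{eq:far} with $q=\theta$,
\begin{equation}\label{eq:near}
-T\le-\sum_{j<l}\theta^{l-j}\ip{u_j}{v_l}+O(\eps S).
\end{equation}

\emph{Step 2: a factorization inside the cones.} Let $c_n=\theta^n4^{-n}\binom{2n}n$ for $n\ge0$, and $c_n=0$ for $n<0$. Since $\sum_nc_nq^n=(1-\theta q)^{-1/2}$, we have $\sum_{i=0}^nc_ic_{n-i}=\theta^n$. For $t\in\mathbb Z$ define
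\[
\alpha_t=\sum_{j=1}^kc_{t-j}\tilde u_j,\qquad\beta_t=\sum_{l=1}^kc_{l-1-t}\tilde v_l.
\]
For $1\le t\le k-1$, the vectors $\tilde u_k$ and $\tilde v_1$ have coefficient zero. For these $t$, the vector $\alpha_t$ is a nonnegative combination of the $u_j$, and $\beta_t$ is a nonnegative combination of the $v_l$. The convolution identity and \eqref{eq:basic} give
\begin{equation}\label{eq:factor}
-\sum_{j<l}\theta^{l-j}\ip{u_j}{v_l}=-\theta\sum_{t=1}^{k-1}\ip{\alpha_t}{\beta_t}\le\frac\eps2\sum_{t\in\mathbb Z}(|\alpha_t|^2+|\beta_t|^2).
\end{equation}
With $R_n=\sum_{i\ge0}c_ic_{i+n}$, the last sum equals
\begin{equation}\label{eq:auto}
\sum_{j,l}R_{|j-l|}\bigl(\ip{\tilde u_j}{\tilde u_l}+\ip{\tilde v_j}{\tilde v_l}\bigr).
\end{equation}

\emph{Step 3: a mixture of coarsenings.} The beta integral gives
\[
c_n=\int_0^\theta q^n\,\frac{dq}{\pi\sqrt{q(\theta-q)}},\qquad n\ge0.
\]
Insert this formula for $c_{i+n}$ in $R_n$ and sum over $i$. We obtain
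\[
R_n=\int_0^\theta q^n\,\tau(dq),\qquad\tau(dq)=\frac{dq}{\pi\sqrt{q(\theta-q)(1-\theta q)}}.
\]
Thus \eqref{eq:auto} equals $\int Q(q)\,\tau(dq)$. Since $1-q\le1-\theta q$, we have $\int\sqrt{1-q}\,\tau(dq)\le c_0=1$. Since $4^{-n}\binom{2n}n\le(\pi n)^{-1/2}$ and $1-\theta^2\ge\eps^2$, the total mass of $\tau$ is
\[
R_0=\sum_{n\ge0}c_n^2\le1+\frac1\pi\ln\frac1{1-\theta^2}\le1+\frac2\pi\ln\frac1\eps.
\]
In particular $\eps R_0=O(1)$. Integrating \eqref{eq:Qq} shows that \eqref{eq:auto} is at most $2R_0|h|^2+O(S)$. Combining this with \eqref{eq:near} and \eqref{eq:factor} gives $-T\le\eps R_0|h|^2+O(\eps S)$. The lemma follows because $|h|^2\le S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Apply Lemma~\ref{lem:sharp} to the ladder of each arc. By Lemma~\ref{lem:decomp},
\[
\sum_i|e_i|^2-\sum_i|z_i|^2\le\frac4\pi\,\eps\ln\frac1\eps\sum_i|z_i|^2+O(\eps)\sum_iS_i
\le\Bigl(\frac4\pi\,\eps\ln\frac1\eps+O(\eps)\Bigr)\sum_i|z_i|^2.\qedhere
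\]
\end{proof}

\section{Hilbert-Matrix Cones}\label{app:hilbert}
We use Hilbert's inequality in the following form \cite[Ch.~VIII]{hlp}: the $k\times k$ matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has operator norm at most $\pi$.

\begin{proof}[Proof of Proposition~\ref{prop:hilbert}]
Let $G$ be $\delta/\pi$ times this matrix. Then $G^\top=-G$ and $\|G\|\le\delta$. Put
\[
K=\R_+^k+(I+G)\R_+^k.
\]

\emph{The angle.} Write $u\in K$ as $u=s+G\beta$, where $s=\alpha+\beta$ and $\alpha,\beta\in\R_+^k$. Then $|\alpha|^2+|\beta|^2\le|s|^2$ and $|u|\ge(1-\delta)|s|$. Write $u'\in K$ in the same way. Skew-symmetry cancels $\ip{G\beta}{\beta'}+\ip\beta{G\beta'}$, so
\begin{align*}
\ip u{u'}&=\ip s{s'}+\ip{G\beta}{\alpha'}+\ip\alpha{G\beta'}+\ip{G\beta}{G\beta'}\\
&\ge-\delta(|\beta||\alpha'|+|\alpha||\beta'|)-\delta^2|s||s'|\ \ge\ -(\delta+\delta^2)|s||s'|.
\end{align*}
Therefore
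\[
\eps(K)\le\frac{\delta(1+\delta)}{(1-\delta)^2}=\frac{\eps(1+4\eps)}{(1+2\eps)^2}\le\eps.
\]

\emph{The costs.} Let $w_i$ be the sum of the first $i$ coordinate vectors, with $w_0=0$. The sequences $x_i=w_{i-1}$ and $y_i=(I+G)w_i$, for $1\le i\le k$, are $K$-chains. Put $Z=\sum_{i=1}^k|Gw_i|^2\le\delta^2k^2$. The $i$th coordinate of $Gw_i$ is $\delta H_{i-1}/\pi$, where $H_0=0$, and $\sum_{i=1}^kH_{i-1}=k(H_k-1)$. Hence
\[
k\,\NW=\sum_{i=1}^k|(w_i-w_{i-1})+Gw_i|^2=k+\frac{2\delta}\pi k(H_k-1)+Z.
\]
Now match $x_{i+1}$ with $y_i$ for $i<k$, and $x_1=0$ with $y_k$. Since $\ip{w_k}{Gw_k}=0$,
\[
k\,\OT\le\sum_{i<k}|Gw_i|^2+|w_k+Gw_k|^2=k+Z.
\]
Finally $\OT>0$, because $x_1=0$ is not a target point. Dividing gives \eqref{eq:hilbert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $L=\ln(1/\eps)$ and $k=\lfloor1/(\eps^2L)\rfloor$. Then $\delta=\eps(1-O(\eps))$, $\delta^2k\le1/L$, and $H_k-1=2L-\ln L+O(1)$. Substitution in \eqref{eq:hilbert} proves the claim.
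\end{proof}

\section{Dependence on the Increment Rank}\label{app:rank}
We use Auerbach's lemma \cite[Prop.~1.c.3]{lt}: every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

\begin{lemma}[Low-rank ladders]\label{lem:rank}
Let $0<\eps\le1/2$. If either the $u_j$ or the $v_j$ of a ladder span a space of dimension at most $r$, then $-T\le O(\eps\ln(1+r))\,S$.
\end{lemma}
\begin{proof}
If either span is zero, then $T=0$. We may therefore assume that both are nonzero, so $r\ge1$.

\emph{Step 1: weights.} We find $\lambda_j\ge0$ with $\sum_j\lambda_j\le r$ such that every interval $B$ satisfies
\begin{equation}\label{eq:light}
E(B)\le4|u(B)-v(B)|^2+72\lambda(B)^2S,\qquad\lambda(B)=\sum_{j\in B}\lambda_j.
\end{equation}
The argument is the same for both sequences, so suppose $W=\operatorname{span}\{u_j\}$ has dimension at most $r$. Give $W$ the norm $\mathcal N(\psi)=\sum_j|\ip\psi{u_j}|$, and let $(\psi_s)$ be an Auerbach basis. Put $\lambda_j=\sum_s|\ip{\psi_s}{u_j}|$. Then $\sum_j\lambda_j=\dim W$, and $|\ip\psi{u_j}|\le\lambda_j\mathcal N(\psi)$ for all $\psi\in W$.

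If $\ip\psi{u_j}\ge0$ for all $j$, then $\mathcal N(\psi)=\ip\psi{u(I)}$, so $\ip\psi{\lambda(B)u(I)-u(B)}\ge0$. By Farkas' lemma, $\lambda(B)u(I)-u(B)$ lies in the cone generated by the $u_j$. Applying \eqref{eq:angle} to this vector and $v(B)$ gives
\[
2\ip{u(B)}{v(B)}\le3\lambda(B)|u(I)||v(B)|+|u(B)||v(B)|\le9\lambda(B)^2|u(I)|^2+\tfrac34E(B).
\]
Now \eqref{eq:light} follows from $E(B)=|u(B)-v(B)|^2+2\ip{u(B)}{v(B)}$ and $|u(I)|^2\le2S$.

\emph{Step 2: a tree of intervals.} Start from the root $I$. In a node $B$ with at least two elements, choose a weighted median $j$, so that the elements on either side of $j$ have total weight at most $\lambda(B)/2$. The children of $B$ are the distinct singletons among $\{\min B\}$, $\{j\}$, $\{\max B\}$, together with the at most two nonempty intervals between them.

Each pair $j<l$ is separated at exactly one node, and each node has at most four siblings. Applying \eqref{eq:basic} to pairs of siblings gives
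\begin{equation}\label{eq:tree}
-\sum_{j<l}\ip{u_j}{v_l}\le2\eps\sum_{\text{nodes }B}E(B).
\end{equation}
By \eqref{eq:energy}, the leaves contribute at most $20S$ to the last sum, and so do the internal nodes at any one depth. We use this bound for depths $\ell\le2\log_2r$.

For the deeper internal nodes we use \eqref{eq:light}. Two distinct internal nodes are either disjoint, or one lies inside the other and avoids both of its ends. They therefore have different minima and different maxima. By \eqref{eq:rungs}, the sum of $|u(B)-v(B)|^2$ over all internal nodes is at most $4S$. The internal nodes at depth $\ell$ are disjoint and have weight at most $r2^{-\ell}$, so their squared weights sum to at most $r^22^{-\ell}$. Summing over $\ell>2\log_2r$ shows that the deeper internal nodes contribute $O(S)$.

Thus $\sum_BE(B)=O(S\ln(1+r))$, and the lemma follows from \eqref{eq:tree} and \eqref{eq:diag}.
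\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Every ladder in Lemma~\ref{lem:decomp} consists of subsequences of the two supports, so it satisfies the hypothesis of Lemma~\ref{lem:rank}. Summing over arcs proves \eqref{eq:rank}; the case $\eps=0$ follows by letting $\eps\downarrow0$.

For \eqref{eq:joint}, first let $\eps\le1/2$. The upper bound is the smaller of \eqref{eq:main} and \eqref{eq:rank}. For the lower bound, apply Proposition~\ref{prop:hilbert} with $k=\lfloor\min\{m,n,d,1/\eps\}\rfloor\ge2$. Here $\delta\ge2\eps/5$, $\delta^2k\le1$, and $H_k-1\asymp\ln(2+k)$.

If $\eps>1/2$, the logarithm in \eqref{eq:joint} lies between $\ln2$ and $\ln3$. The planar two-point example from Corollary~\ref{cor:cone} and Theorem~\ref{thm:all} give
\[
\frac{2\eps}{1-\eps}\le\rho_{m,n,d}(\eps)-1\le\frac{60\eps}{1-\eps}.\qedhere
\]
\end{proof}

\section{Power Costs}\label{app:power}
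\begin{proof}[Proof of Proposition~\ref{prop:power}]
If $\Phi$ is $C^2$ near the relevant parallelogram, the Monge margin of the cost $\Phi(x-y)$ is
\begin{equation}\label{eq:margin}
\Phi(z+u)+\Phi(z-v)-\Phi(z)-\Phi(z+u-v)=\int_0^1\!\!\int_0^1u^\top\nabla^2\Phi(z+su-tv)\,v\,ds\,dt.
\end{equation}
Let $\Phi_\kappa(z)=(|z|^2+\kappa)^{p/2}$, where $\kappa\ge0$ and $|z|^2+\kappa>0$. Its Hessian is a positive multiple of $I+(p-2)\zeta\zeta^\top$, with $\zeta=z/\sqrt{|z|^2+\kappa}$. For unit vectors $u,v$ with $c=\ip uv$, and for $|\zeta|\le1$,
\[
\ip u\zeta\ip v\zeta=\tfrac14\bigl(\ip{u+v}\zeta^2-\ip{u-v}\zeta^2\bigr)\in\Bigl[\frac{c-1}2,\frac{c+1}2\Bigr].
\]
Consequently
\begin{equation}\label{eq:hess}
u^\top\bigl(I+(p-2)\zeta\zeta^\top\bigr)v\ge\tfrac12\bigl(pc-|p-2|\bigr).
\end{equation}
Under the stated angle condition, \eqref{eq:margin} is therefore nonnegative for $\Phi_\kappa$ with $\kappa>0$ and all $u,v\in K$. Letting $\kappa\downarrow0$ proves sufficiency.

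Conversely, suppose that unit vectors $u,v\in K$ have $c<|p-2|/p\le1$. If $c=-1$, the chains $(-u,u)$ and $(-v,v)$ violate the Monge inequality. Otherwise take $z=u-v$ if $p\ge2$, and $z=u+v$ if $p<2$. Then $z\ne0$, and equality holds in \eqref{eq:hess} for $\zeta=z/|z|$. Hence $u^\top\nabla^2\Phi_0(z)v<0$. By \eqref{eq:margin} and continuity, the chains $(z,z+tu)$ and $(0,tv)$ have a negative margin for small $t>0$.
\end{proof}

\end{document}
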